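# Distance Comparison Operations That Are Reliable for Every Query: Bounds on Extra Space and Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

ADSampling (Gao and Long, SIGMOD 2023) decides whether a $D$-dimensional object is within distance $r$ of a query. It stores $D$ numbers per object, fails with probability at most $\delta$, and reads $O(\alpha^{-2}\log(D/\delta))$ numbers in expectation when the distance is $(1+\alpha)r$. This guarantee requires the query to be independent of a random rotation. We ask what it costs to extend it to every query.

Suppose each object is stored as $D+s$ public linear measurements in exact real arithmetic, and put $b=1+D/s$. For $\alpha\le1/20$ and $\delta\le1/100$, we prove that every layout and every adaptive method needs $\Omega(\min\{D,\ b\,\alpha^{-2}\log(1/\delta)\})$ expected reads on some input. We also construct a layout on which $(b+b^2\alpha^{-2})\log(2/\delta)\operatorname{polylog}D$ expected reads suffice for all $\alpha$ simultaneously. Thus any fixed percentage of extra space gives reliability for every query at ADSampling's cost, up to polylogarithmic factors. Earlier structures with this reliability store $\tilde O(D/\alpha^2)$ numbers per object. Our bounds match up to polylogarithmic factors when $s\ge D/\operatorname{polylog}D$. For smaller $s$, a gap of up to a further factor $b$ remains.

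## 1 Introduction

Approximate K nearest neighbor (AKNN) algorithms spend much of their time checking candidates against a distance threshold. Gao and Long [1] call this step the *distance comparison operation* (DCO). Their method ADSampling rotates the database at random, reads the rotated coordinates of a candidate one by one, and stops when a hypothesis test shows that the candidate is too far. It uses no extra space per object and does not need to know the distance gap $\alpha$.

The failure probability of ADSampling is taken over one rotation, which all queries share. It says nothing about a query chosen by someone who knows the rotation. We call a method *robust* if it meets its failure bound on every input, with the index fixed and public.

The closest results are the adaptive distance estimators of Cherapanamjeri and Nelson [2, 3]. They fix an accuracy $\epsilon$ in the index phase and store $\tilde O(D/\epsilon^2)$ numbers per object. A DCO has no fixed accuracy, and an index can rarely afford to multiply its size. So we ask how much extra space robustness needs.

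Let $s$ be the number of extra numbers per object, and let $b=1+D/s$, with $b=\infty$ if $s=0$. Our contributions are as follows.

1. We show that a robust method needs $\Omega(\min\{D,b\})$ reads, however large the gap is. This also holds for nonlinear encodings of vectors of machine words. So the space usage of ADSampling is incompatible with robustness and $o(D)$ reads. (Section 2)

2. For all linear layouts, $\alpha\le1/20$ and $\delta\le1/100$, we prove the lower bound $\Omega(\min\{D,\ b\,\alpha^{-2}\log(1/\delta)\})$. The cost of limited space and the cost of accuracy therefore multiply. The layout may be arbitrarily ill-conditioned and the reads fully adaptive. (Section 3)

3. We give a robust method, TreeSampling, with $(b+b^2\alpha^{-2})\log(2/\delta)\operatorname{polylog}D$ expected reads on an object with gap $\alpha$. It stores the raw vector and at most $s$ signed sums of its coordinates. (Section 4)

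4. For every fixed $\eta>0$, this reduces the space for robust $(1+\epsilon)$-approximate distance estimation with $\tilde O(\epsilon^{-2})$ reads from $\tilde O(D/\epsilon^2)$ to $(1+\eta)D$ numbers per object. One layout serves all $\epsilon$. (Section 5)

The results are asymptotic, and we report no experiments. Section 6 discusses earlier work, and Section 7 states what remains open.

## 2 The Robust Distance Comparison Operation

### 2.1 Layouts, Reads and Robustness

Let $D\ge2$. An instance consists of an object $\mathbf o\in\mathbb R^D$, a query $\mathbf q\in\mathbb R^D$ and a threshold $r>0$. Write $\mathbf x=\mathbf o-\mathbf q$. As in [1], the object is *positive* if $\|\mathbf x\|\le r$. Otherwise it is *negative*, with *gap* $\|\mathbf x\|/r-1$. A DCO should reject a negative object and return the distance of a positive one. Our lower bounds use only the decision.

**Definition 2.1.** A *linear layout* with redundancy $s$ is a matrix $A$ with $M=D+s$ rows $\mathbf a_1,\dots,\mathbf a_M\in\mathbb R^D$. The object is stored as $A\mathbf o$. A *method* is a measurable randomized algorithm that knows $A,\mathbf q,r$ and learns about $\mathbf o$ only by adaptively reading entries of $A\mathbf o$. It is *$\delta$-robust* if it errs with probability at most $\delta$ on every instance, over the coins tossed during the operation.

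Let $\operatorname{cost}(\alpha)$ be the supremum of the expected number of reads over instances with gap at least $\alpha$.

For lower bounds we *truncate* a method. We allow it $T=\lfloor10\operatorname{cost}(\alpha)\rfloor$ reads and accept if it asks for more. Suppose $\delta\le1/100$. The truncated method rejects a positive object with probability at most $\delta$. By Markov's inequality, it rejects an object with gap at least $\alpha$ with probability at least $0.89$.

### 2.2 Why Extra Space Is Needed

ADSampling is not robust. Choose $\mathbf q$ so that the rotated $\mathbf x$ equals $r\mathbf e_1$. The object is positive, but its estimated distance after $d$ reads is $\sqrt{D/d}\cdot r$, so for large $D$ the first test rejects it. A Singleton-type argument [10] shows that no repair avoids extra space.

**Proposition 2.2.** Let $\delta\le1/100$ and $\alpha>0$. Every $\delta$-robust method has $\operatorname{cost}(\alpha)=\Omega(\min\{D,b\})$. The same holds if objects and queries lie in $\mathbb F^D$, for a finite set $\mathbb F\subset\mathbb R$ with $|\mathbb F|\ge2$, and the layout is any map $\mathbb F^D\to\mathbb F^{D+s}$.

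*Proof.* Form $g=\lfloor M/(s+2)\rfloor$ disjoint groups of $s+2$ positions. Call $\mathbf o\ne\mathbf q$ a *partner* of $\mathbf q$ for a group if their encodings agree on the $D-2$ positions outside it.

For a linear layout, every $\mathbf q$ has a partner for every group. In the finite case, at most $|\mathbb F|^{D-2}\le|\mathbb F|^D/4$ vectors lack a partner for a given group. So in both cases some $\mathbf q$ has partners for at least $3g/4$ groups. Fix one partner for each such group, and take $r$ so small that all of them have gap at least $\alpha$.

The truncated method behaves identically on $\mathbf o=\mathbf q$ and on a partner until it reads from that partner's group. So on $\mathbf o=\mathbf q$ it reads from each of these groups with probability at least $0.88$. Hence $T\ge0.88\cdot3g/4=\Omega(\min\{D,b\})$. ∎

## 3 The Lower Bound for Linear Layouts

**Theorem 3.1.** Let $s\ge0$, $0<\alpha\le1/20$ and $0<\delta\le1/100$. Every $\delta$-robust method on every linear layout with redundancy $s$ satisfies
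$$\operatorname{cost}(\alpha)=\Omega\left(\min\left\{D,\ \Big(1+\frac Ds\Big)\frac{\log(1/\delta)}{\alpha^2}\right\}\right),$$
where the implied constant is absolute.

The idea is to hide a constant share of the norm in spikes on about a $1/b$ fraction of the entries, so that the method must find $\alpha^{-2}\log(1/\delta)$ spikes. There are two obstacles. First, the stored entries need not reflect the Euclidean geometry. Second, they are linearly dependent, so one value may reveal where other spikes are. Sections 3.1 and 3.2 treat these in turn.

### 3.1 A Normal Form for Arbitrary Layouts

We parametrize the hard objects so that each informative read is, up to weight $\tau$, a single parameter.

**Lemma 3.2.** Let $0<n<D$ and $\tau=(s+n)/M$. There are a set $R\subseteq[M]$, a further finite index set $H$, an orthogonal projector $P$ on $\mathbb R^{R\cup H}$, and vectors $\mathbf v_j\in\mathbb R^D$ for $j\in R\cup H$, with the following properties.

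- (a) Let $\mathbf x=\sum_j\xi_j\mathbf v_j$. For $i\in[M]\setminus R$, $\langle\mathbf a_i,\mathbf x\rangle=0$. For $i\in R$, $\langle\mathbf a_i,\mathbf x\rangle$ is a fixed positive multiple of $\langle P\mathbf e_i,\xi\rangle$.
- (b) For $i\in R$, $P_{ii}=1-\tau$ and $\|\mathbf v_i\|^2\le\tau$.
- (c) The matrix $\Sigma=\sum_j\mathbf v_j\mathbf v_j^\top$ satisfies $\Sigma\preceq I$ and $m:=\operatorname{tr}\Sigma\ge n$.

The proof is in Appendix A.

Let $S\subseteq R$ be the set of positions of $R$ read so far, and let $V=\operatorname{span}\{P\mathbf e_i:i\in S\}$. Let $\ell_j$ be the squared length of the projection of $\mathbf e_j$ onto $V$. Then $\sum_j\ell_j=\dim V\le|S|$. For $j\in S$ the projection is $P\mathbf e_j$, so $\ell_j=1-\tau$. Therefore
$$\sum_{j\notin S}\ell_j\le\tau|S|.\tag{1}$$

### 3.2 Spiked Gaussian Objects

Put $p=\tau/2$. Let $J$ contain each element of $R$ independently with probability $p$. Let $\Lambda$ be diagonal, with entries $\Lambda_j=1/p$ on $J$, $0$ on $R\setminus J$, and $1$ on $H$. Thus $\mathbb E\Lambda=I$. Given $J$ and $|\beta|<1$, define
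$$\mu_\beta:\qquad \xi\sim\mathcal N\big(0,\ I+(1-\beta)\Lambda\big),\qquad\mathbf o=\mathbf x=\sum_j\xi_j\mathbf v_j,\qquad\mathbf q=0.$$

Consider an algorithm that makes at most $T$ reads and does not depend on $J$. Its *exposure* is the value at termination of
$$\mathcal E=\sum_j\min\{1,\Lambda_j\ell_j\}.$$
The next lemma shows that adaptivity helps little in finding spikes.

**Lemma 3.3.** Over the choice of $J$, the object drawn from $\mu_0$, and the coins, $\mathbb E\,\mathcal E\le10\tau T$.

*Proof.* For $j\in R$, put $\phi_j=\min\{1,\ell_j/p\}$. We claim that
$$\mathbb E[\phi_j\mid j\in J]\le3\,\mathbb E[\phi_j\mid j\notin J].\tag{2}$$

Write $\xi=\zeta+\mathbf w$, where $\zeta\sim\mathcal N(0,I)$ and $\mathbf w\sim\mathcal N(0,\Lambda)$ are independent. Fix the coins and all coordinates of $\mathbf w$ other than $w_j$. Stop the run just before answering the first read that would make $\ell_j>p$, if there is one. Let $Q_u$ be the law of the answers received when $w_j=u$. These answers determine $\phi_j$, which equals $1$ if the run was stopped.

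By Gram–Schmidt, the answers are equivalent to values $\langle\mathbf f_d,\xi\rangle$, where the $\mathbf f_d$ are orthonormal and each is determined by the earlier values. Given the past, the $d$-th value has law $\mathcal N(\langle\mathbf f_d,\mathbf w\rangle,1)$. The stopping rule ensures $\sum_d\langle\mathbf f_d,\mathbf e_j\rangle^2\le p\phi_j$. So the chain rule gives
$$\mathrm{KL}(Q_0\|Q_u)=\frac{u^2}2\,\mathbb E_{Q_0}\sum_d\langle\mathbf f_d,\mathbf e_j\rangle^2\le\frac{pu^2}2\,\mathbb E_{Q_0}\phi_j.$$
The densities satisfy $Q_u\le2Q_0+2(\sqrt{Q_u}-\sqrt{Q_0})^2$, and $\int(\sqrt{Q_u}-\sqrt{Q_0})^2\le\mathrm{KL}(Q_0\|Q_u)$. Since $0\le\phi_j\le1$,
$$\mathbb E_{Q_u}\phi_j\le(2+pu^2)\,\mathbb E_{Q_0}\phi_j.$$
Average over $u\sim\mathcal N(0,1/p)$ and over the fixed variables, which are independent of $w_j$ and of whether $j\in J$. This proves (2).

By (1), $\sum_{j\in R}\phi_j\le|S|+\tau|S|/p\le3T$ always. Since $p\le1/2$, (2) yields
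$$\mathbb E\sum_{j\in J}\phi_j\le\frac{3p}{1-p}\,\mathbb E\sum_{j\in R}\phi_j\le18pT=9\tau T.$$
By (1), the indices in $H$ add at most $\tau T$. ∎

Exposure in turn limits what the algorithm learns about $\beta$.

**Lemma 3.4.** Fix $J$ and $k$ linear functionals of $\xi$. Let $\mathcal T_\beta$ be the joint law under $\mu_\beta$ of the coins, the answers and the values of these functionals. For $0<\beta<1$,
$$\mathrm{KL}(\mathcal T_0\|\mathcal T_\beta)\le\frac{\beta^2}{1-\beta^2}\big(\mathbb E_{\mu_0}[\mathcal E\mid J]+k\big).$$

*Proof.* Fix the coins. Put $\kappa=\Lambda(I+\Lambda)^{-1}$ and $\tilde\xi=(I+\Lambda)^{-1/2}\xi$. Under $\mu_\beta$ we have $\tilde\xi\sim\mathcal N(0,I-\beta\kappa)$, and $0\preceq\kappa\preceq I$.

View the reads, followed by the $k$ extra functionals, as functionals of $\tilde\xi$, and orthonormalize them. The observation becomes $\mathbf y=F^\top\tilde\xi$, where each column $\mathbf f_d$ of $F$ is determined by $y_1,\dots,y_{d-1}$. The conditional density of each $y_d$ is the same as if $F$ had been fixed in advance. So the likelihood of $\mathbf y$ is the density of $\mathcal N(0,I-\beta C)$, where $C=F^\top\kappa F$.

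Let $\lambda_i\in[0,1]$ be the eigenvalues of $C$, and let $z_i$ be the coordinates of $\mathbf y$ in an orthonormal eigenbasis. Then
$$\Psi(\beta):=\ln\frac{d\mathcal T_0}{d\mathcal T_\beta}=\frac12\sum_i\left[\frac{\beta\lambda_iz_i^2}{1-\beta\lambda_i}+\ln(1-\beta\lambda_i)\right].$$
Adding the same expression at $-\beta$ cancels the first-order terms:
$$\Psi(\beta)+\Psi(-\beta)\le\sum_i\frac{\beta^2\lambda_i^2z_i^2}{1-\beta^2\lambda_i^2}\le\frac{\beta^2}{1-\beta^2}\,\mathbf y^\top C\mathbf y.$$

Take expectations under $\mu_0$. The term $\mathbb E\Psi(-\beta)$ is a KL divergence, so it is nonnegative. Also $\mathbf y^\top C\mathbf y=\|\sum_dy_d\kappa^{1/2}\mathbf f_d\|^2$, and each $y_d$ is standard normal given the past. Orthogonality of martingale increments gives $\mathbb E\,\mathbf y^\top C\mathbf y=\mathbb E\operatorname{tr}C$. It remains to show that $\operatorname{tr}C\le\mathcal E+k$.

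The extra functionals contribute at most $k$ to $\operatorname{tr}C$. The reads span $(I+\Lambda)^{1/2}V$. Let the columns of $U$ be an orthonormal basis of $V$, and put $N=U^\top\Lambda U$. The projector onto this span is $(I+\Lambda)^{1/2}U(I+N)^{-1}U^\top(I+\Lambda)^{1/2}$, so the reads contribute $\operatorname{tr}\big(N(I+N)^{-1}\big)$.

The nonzero eigenvalues of $N$ are those of $\Lambda^{1/2}UU^\top\Lambda^{1/2}$, whose diagonal entries are $\Lambda_j\ell_j$. The eigenvalues of a symmetric matrix majorize its diagonal, and $u\mapsto u/(1+u)$ is concave on $[0,\infty)$. Hence the contribution is at most $\sum_j\Lambda_j\ell_j/(1+\Lambda_j\ell_j)\le\mathcal E$. ∎

### 3.3 Proof of Theorem 3.1

**Parameters.** Let $k=\lceil\ln(1/\delta)\rceil\ge5$ and $n=(200/\alpha)^2k$. Assume for now that $n\le D/2$, and apply Lemma 3.2. Set
$$\beta=5\alpha\le\tfrac14,\qquad\Delta=5\sqrt{mk},\qquad r^2=(2-\beta)m+15\Delta.$$
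Since $m\ge n$, we have $\Delta\le\beta m/200$. It follows that
$$2m-5\Delta\ge(1+0.45\beta)\,r^2\ge(1+\alpha)^2r^2.\tag{3}$$
Run the truncated method with $\mathbf q=0$ and this threshold. Neither depends on $J$, so Lemma 3.3 applies.

**Fixing the spikes.** Put $W=\sum_j\Lambda_j\mathbf v_j\mathbf v_j^\top$. Under $\mu_\beta$, the covariance of $\mathbf x$ is $\Gamma_\beta=\Sigma+(1-\beta)W$. We have $\mathbb EW=\Sigma$, and Lemma 3.2(b) gives
$$\sum_j\operatorname{Var}(\Lambda_j)\|\mathbf v_j\|^4\le(\tau/p)\,m=2m.$$
So $\operatorname{Var}(\operatorname{tr}W)\le2m$ and $\mathbb E\operatorname{tr}\Gamma_0^2\le4\operatorname{tr}\Sigma^2+2m\le6m$. By the inequalities of Chebyshev and Markov, the conditions
$$|\operatorname{tr}W-m|\le\Delta,\qquad\operatorname{tr}\Gamma_0^2\le25m=\Delta^2/k,\qquad\mathbb E_{\mu_0}[\mathcal E\mid J]\le40\tau T$$
each fail with probability at most $1/4$. Fix a set $J$ that satisfies all three.

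**A distinguishing event.** Let $\Pi$ project onto $k$ top eigenvectors of $\Gamma_0$. The second condition implies that the top $k$ eigenvalues sum to at most $\Delta$, and that all others are at most $\Delta/k$. Let $E$ be the event that the method rejects and $\|\Pi\mathbf x\|^2\le10\Delta$.

Under $\mu_0$, Markov's inequality gives $\|\Pi\mathbf x\|^2\le10\Delta$ with probability at least $0.9$. Moreover, $\|\mathbf x\|^2$ has mean at least $2m-\Delta$ and variance at most $2\Delta^2/k$. So it exceeds $2m-5\Delta$ with probability at least $0.9$, and then the gap is at least $\alpha$ by (3). Thus $\mu_0(E)\ge1-0.1-0.1-0.11>1/2$.

Under $\mu_\beta$, we use the Laurent–Massart inequality [14, Lemma 1]. For $\mathbf z\sim\mathcal N(0,\Gamma)$, it states that
$$\mathbb P\Big\{\|\mathbf z\|^2>\operatorname{tr}\Gamma+2\sqrt{k\operatorname{tr}\Gamma^2}+2k\|\Gamma\|\Big\}\le e^{-k}.$$
Take $\mathbf z=(I-\Pi)\mathbf x$. Its covariance $\Gamma$ is dominated by $(I-\Pi)\Gamma_0(I-\Pi)$, so $\operatorname{tr}\Gamma^2\le\Delta^2/k$ and $\|\Gamma\|\le\Delta/k$. Also $\operatorname{tr}\Gamma\le\operatorname{tr}\Gamma_\beta\le(2-\beta)m+\Delta$. Hence $\|\mathbf z\|^2\le r^2-10\Delta$ except with probability $\delta$. In that case, $E$ implies that a positive object was rejected. Thus $\mu_\beta(E)\le2\delta$.

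**Comparing the two laws.** Apply Lemma 3.4 to the $k$ coordinates of $\Pi\mathbf x$. The record then determines $E$, so data processing gives
$$\frac{\beta^2}{1-\beta^2}(40\tau T+k)\ \ge\ \frac12\ln\frac1{2\delta}-\ln2\ \ge\ \frac{k-1-\ln8}2\ \ge\ \frac k6.$$
Since $\beta^2/(1-\beta^2)\le\min\{27\alpha^2,1/15\}$, we get $1080\,\alpha^2\tau T\ge k/10$. Therefore
$$\operatorname{cost}(\alpha)=\Omega\Big(\frac n\tau\Big)=\Omega\Big(\frac{Mn}{s+n}\Big)=\Omega(\min\{D,bn\}).$$

**The case $n>D/2$.** Increasing $\alpha$ or $\delta$ only weakens the requirements on the method. If $D$ exceeds an absolute constant, we can increase them within their ranges until $D/3\le n\le D/2$. The bound just proved is then $\Omega(D)$. For bounded $D$, Proposition 2.2 suffices. ∎

## 4 The TreeSampling Method

A small amount of extra space lets us bound the norm of any dyadic block of coordinates, but only crudely. TreeSampling uses these bounds to decide which raw coordinates to read, and estimates the distance from the raw coordinates alone. This is why the layout does not depend on the accuracy.

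Let $s\ge1$. By padding with zeros that are not stored, we may assume $D=2^L$. This changes $D$ and $b$ by a factor of at most two. A *block* is a dyadic interval of $[D]$, and the blocks form a binary tree with levels $0,\dots,L$. Let $h$ be the least power of two with $h\ge(L+1)b$.

### 4.1 Crude Bounds on Block Norms

**Lemma 4.1.** There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $n$ be a power of two with $h\le n\le D$, and put $m=\lfloor cn/(h\ln(eD))\rfloor$. With probability at least $1-D^{-2}$, a random sign matrix $G_n\in\{\pm1\}^{(n/h)\times n}$ satisfies, for every $\mathbf u\in\mathbb R^n$ and $\mathbf z=(\mathbf u,G_n\mathbf u/\sqrt n)$,
$$\|\mathbf z\|^2\le C\|\mathbf u\|^2\qquad\text{and}\qquad\operatorname{tail}(\mathbf z)\ge\frac{\|\mathbf u\|^2}{Ch}.$$
Here $\operatorname{tail}(\mathbf z)$ is the sum of squares left after deleting $m$ entries of largest magnitude.

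This is a standard Kashin-type spreading property [16, 17]. Appendix B proves it in this form.

**The layout.** Fix such a matrix $G_n$ for each $n$. Store $\mathbf o$, together with $G_{|B|}\mathbf o_B$ for every block $B$ with $|B|\ge h$. Each level adds at most $D/h$ numbers, so the redundancy is at most $(L+1)D/h\le s$. The query is encoded in the same way, once for all its DCOs, in $O(D+D^2/h)$ time. By linearity, one read then yields one entry of the encoding of $\mathbf x$.

**Lemma 4.2.** There are $\omega=O(h)$ and $t_0=\Theta(hL^2)$ such that, for every $\mathbf x$ and every block $B$, at most $t_0$ reads produce a random number $U_B\ge0$ with
$$\mathbb E\,U_B\le\omega\|\mathbf x_B\|^2,\qquad\mathbb P\{U_B<\|\mathbf x_B\|^2\}\le\frac1{40D}.$$

*Proof.* If $|B|<h$, read the block and return $\|\mathbf x_B\|^2$. Otherwise let $\mathbf z$ be the vector of Lemma 4.1 for $\mathbf u=\mathbf x_B$. It has length $n'\le2|B|$. Sample $t_0$ of its entries uniformly with replacement, and let $U_B$ be $2Chn'$ times the average of their squares. The first claim holds with $\omega=2C^2h$.

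For the second claim, assume $\mathbf x_B\ne0$. Let $\sigma$ be the $(m+1)$-th largest squared entry of $\mathbf z$, which is positive by Lemma 4.1. For a uniform index $i$, the variable $\min\{1,z_i^2/\sigma\}$ has mean
$$\mu\ge\frac{m+1}{n'}\ge\frac c{2h\ln(eD)}.$$
Moreover, $n'\sigma\mu\ge\operatorname{tail}(\mathbf z)$. By the Chernoff bound, the sample average of this variable is at least $\mu/2$, except with probability $e^{-t_0\mu/8}$. This is at most $1/(40D)$ for a suitable $t_0=\Theta(hL^2)$ with $t_0\ge h$. Outside that event, $U_B\ge Ch\operatorname{tail}(\mathbf z)\ge\|\mathbf x_B\|^2$. ∎

### 4.2 Sampling Down the Tree

Given $\theta>0$, we run the following process. The root is *active* and has weight $\pi=1$. For each child $B$ of an active block $B'$, compute $U_B$ and set
$$\pi_B=\min\{\pi_{B'},\ U_B/\theta\}.$$
Then activate $B$ with probability $\pi_B/\pi_{B'}$, using a fresh coin. The output is
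$$Y=\sum_{\text{active leaves }i}x_i^2/\pi_i.$$

For the analysis, imagine that all $U_B$ are drawn in advance. Call them *valid* if $U_B\ge\|\mathbf x_B\|^2$ for every $B$. There are fewer than $2D$ blocks, so they are valid with probability at least $19/20$. The next lemma shows that the slack $\omega$ is paid only once and does not compound across levels.

**Lemma 4.3.** The expected number of active blocks is at most $1+L\omega\|\mathbf x\|^2/\theta$. Conditioned on any valid values $U_B$,
$$\mathbb EY=\|\mathbf x\|^2,\qquad\operatorname{Var}Y\le L\theta\|\mathbf x\|^2.$$

*Proof.* Given the values $U_B$, a non-root block is active with probability $\pi_B\le U_B/\theta$. The blocks of each level partition $[D]$, so Lemma 4.2 gives the first claim.

Now fix valid values. Then $\pi_B>0$ whenever $\mathbf x_B\ne0$. Let $Y_l$ be the sum of $\|\mathbf x_B\|^2/\pi_B$ over the active blocks of level $l$. This is a martingale with $Y_0=\|\mathbf x\|^2$ and $Y_L=Y$. The activations in a level are independent given the previous level, so
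$$\operatorname{Var}Y=\sum_{B\ne\text{root},\ \mathbf x_B\ne0}\|\mathbf x_B\|^4\Big(\frac1{\pi_B}-\frac1{\pi_{B'}}\Big),$$
where $B'$ is the parent of $B$. A term vanishes if $\pi_B=\pi_{B'}$. Otherwise $\pi_B=U_B/\theta\ge\|\mathbf x_B\|^2/\theta$, and the term is at most $\theta\|\mathbf x_B\|^2$. Summing over the $L$ levels finishes the proof. ∎

For $\epsilon>0$, the procedure $\mathrm{Test}(\epsilon)$ runs this process with $\theta=\epsilon^2r^2/(40L)$. It aborts and answers *far* if more than $20(1+L\omega r^2/\theta)$ blocks become active. Otherwise it answers *far* if $Y>(1+\epsilon/2)^2r^2$, and *near* if not.

**Lemma 4.4.** $\mathrm{Test}(\epsilon)$ makes $O(t_0(1+L^2\omega/\epsilon^2))$ reads. With probability at least $5/6$, it answers *near* if $\|\mathbf x\|\le r$, and *far* if $\|\mathbf x\|\ge(1+\epsilon)r$.

*Proof.* Each active block costs at most $2t_0$ reads, which gives the first claim. Below, $Y$ denotes the output of the process run without aborting.

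Suppose $\|\mathbf x\|\le r$. Invalid values and an abort each have probability at most $1/20$. Any other error requires $Y-\|\mathbf x\|^2\ge\epsilon r^2$. By Chebyshev's inequality, this has probability at most $1/40$.

Suppose $\|\mathbf x\|\ge(1+\epsilon)r$. An error requires invalid values or
$$\|\mathbf x\|^2-Y\ge\|\mathbf x\|^2-(1+\epsilon/2)^2r^2\ge\epsilon r\|\mathbf x\|/2.$$
By Chebyshev's inequality, the total probability is at most $1/20+1/10$. ∎

### 4.3 Summary and Theoretical Analysis

Since the gap is unknown, we try decreasing values of $\epsilon$. Let $\nu=\lceil5\ln(8L/\delta)\rceil$.

> **Algorithm 1: TreeSampling**
>
> 1. For $j=0,1,2,\dots$, as long as $\nu t_04^j\le D$:
>    - Run $\mathrm{Test}(\epsilon_j)$ independently $\nu$ times, with $\epsilon_j=2^{-j}L\sqrt\omega$.
>    - If more than half of the runs answer *far*, reject.
> 2. Read the $D$ raw coordinates and answer exactly.

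**Theorem 4.5.** For every $s\ge1$, the layout of Section 4.1 has redundancy at most $s$, and the following holds for every $\delta\in(0,1)$ and every instance. TreeSampling always makes $O(D)$ reads. It returns the exact distance of a positive object with probability at least $1-\delta$. It always rejects a negative object, and if the gap is $\alpha>0$, its expected number of reads is
$$O\left(\min\left\{D,\ \Big(bL^3+\frac{b^2L^6}{\alpha^2}\Big)\log\frac{2L}\delta\right\}\right),\qquad L=\lceil\log_2D\rceil.$$
Random signs yield such a layout with probability at least $1-1/D$.

*Proof.* The last claim follows from Lemma 4.1 by a union bound over the levels. Round $j$ makes $O(\nu t_04^j)$ reads, so the total is always $O(D)$. Only Step 2 can accept, so negative objects are always rejected.

In either case of Lemma 4.4, Hoeffding's inequality shows that the majority in a round is wrong with probability at most $e^{-2\nu/9}\le\delta/(8L)$. There are at most $L$ rounds, which proves the claim for positive objects.

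For gap $\alpha$, let $j^*$ be the least $j\ge0$ with $\epsilon_j\le\alpha$. Then $4^{j^*}\le1+4L^2\omega/\alpha^2$. Regard Step 2 as a final round $j$; it makes at most $D<\nu t_04^j$ reads. Round $j^*+i$ is reached with probability at most $8^{-i}$, so the expected number of reads is $O(\nu t_04^{j^*})$. Substituting $t_0=O(bL^3)$ and $\omega=O(bL)$ gives the bound. ∎

**Corollary 4.6.** Fix $\alpha>0$ and $0<\delta\le1/100$. A $\delta$-robust method with $\operatorname{cost}(\alpha)\le\operatorname{polylog}D$ exists on some linear layout with redundancy $s$ if and only if $s\ge D/\operatorname{polylog}D$.

*Proof.* Combine Proposition 2.2 and Theorem 4.5. ∎

## 5 TreeSampling as a Plug-in Component

**AKNN search.** Theorem 4.5 holds for each instance, using only fresh coins. So consider an AKNN algorithm that performs at most $Q$ DCOs, and run each with failure probability $\delta'/Q$. With probability at least $1-\delta'$, it returns the same result as with exact comparisons. This holds even if the query depends on the index and on all earlier answers, running times and coins.

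**Distance estimation.** The same layout also gives approximate distances.

**Corollary 5.1.** On the layout of Section 4.1, for every $\mathbf o,\mathbf q$ and $\epsilon,\delta\in(0,1)$, the distance $\|\mathbf o-\mathbf q\|$ can be estimated within a factor $1+\epsilon$ with probability at least $1-\delta$, using $b^2\epsilon^{-2}\log(2/\delta)\operatorname{polylog}D$ reads.

*Proof.* If $\epsilon\le D^{-1/2}$, read the raw vector. Otherwise apply Lemma 4.2 to the root. The result lies in $[\|\mathbf x\|^2,20\omega\|\mathbf x\|^2]$ with probability at least $0.9$. So the median $U$ of $O(\log(2/\delta))$ copies lies there with probability at least $1-\delta/2$. If $U=0$, return $0$.

Otherwise, perform a binary search over thresholds in a geometric grid of ratio $1+\epsilon/3$ covering $[\sqrt{U/(20\omega)},\sqrt U]$. This takes $O(L)$ steps. Decide each step by the majority of $O(\log(2L/\delta))$ runs of $\mathrm{Test}(\epsilon/3)$. Except with probability $\delta/2$, the endpoints always satisfy $r_{\rm lo}\le\|\mathbf x\|\le(1+\epsilon/3)r_{\rm hi}$. When they are adjacent, they determine $\|\mathbf x\|$ within a factor $(1+\epsilon/3)^2\le1+\epsilon$. ∎

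## 6 Related Work

**Distance Comparison Operations.** The DCO and its analysis in terms of the gap are due to Gao and Long [1]. DADE [7] and DDC [8] replace the random rotation with learned transforms and rely on assumptions about the query distribution. The benchmark of Zheng et al. [9] reports that such methods degrade on out-of-distribution queries. None of these works guarantees sublinear reads and reliability on every query.

**Adaptive Distance Estimation.** The idea of building a sketch that is good for all queries and subsampling it at query time goes back to Kleinberg [22]. Cherapanamjeri and Nelson [2, 3] use it to obtain $\tilde O(\epsilon^{-2})$ reads from $\tilde O(D/\epsilon^2)$ numbers per object. Their logarithmic factors in the reads are smaller than ours, and [3] encodes a query in time nearly linear in $D$. The lower bound in [2] is $\Omega(D)$ bits per object and does not involve the number of reads.

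A separate line of work limits the number of adaptive queries to a hidden sketch. It includes both defenses [4] and attacks [5, 6]. Those attacks concern sketches with fewer rows than columns. Our layouts may determine the object completely, and the restriction is on how many entries are read.

**Sources of the Techniques.** Lemma 3.2 is a regularized variant of the scaling theorems of Barthe [11] and Forster [12]. Changing one coordinate at a time, as in Lemma 3.3, follows the adaptive sensing lower bounds of Arias-Castro, Candès and Davenport [13]. Dyadic trees of sketches are a known way to locate and sample large coordinates [18, 19]. The estimator $Y$ uses Horvitz–Thompson weights [20] along a tree, in the manner of Knuth [21]. To our knowledge, the product lower bound and a robust layout with polylogarithmic reads and arbitrarily small relative overhead are new.

## 7 Conclusion and Discussion

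The guarantee of ADSampling cannot be extended to all queries without extra space, unless $\Omega(D)$ numbers are read. With any fixed relative overhead, it can be extended at a polylogarithmic loss.

Three limitations remain. (1) For small gaps, our bounds depend on $b$ and $b^2$ respectively, and we do not know the correct exponent. They agree up to polylogarithmic factors when $b\le\operatorname{polylog}D$. Proposition 2.2 is likewise nearly tight when $\alpha\ge\sqrt b$ and $\delta$ is constant. (2) Theorem 3.1 does not cover nonlinear side information such as stored norms. For nonlinear encodings we prove only Proposition 2.2. (3) The logarithmic factors in Theorem 4.5 are too large to promise a speed-up at the dimensions used in practice.

## Appendix A: Proof of Lemma 3.2

**Removing highly dependent rows.** For $Z\subseteq[M]$, let
$$f(Z)=(1-\tau)|Z|-\operatorname{rank}\{\mathbf a_i:i\in Z\}.$$
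Choose an inclusion-maximal maximizer $Z$, so that $f(Z)\ge f(\emptyset)=0$. Let $R=[M]\setminus Z$ and $X=\{\mathbf a_i:i\in Z\}^\perp$. Let $\bar{\mathbf a}_i$ be the projection of $\mathbf a_i$ onto $X$.

For every nonempty $Y\subseteq R$ we have $f(Z\cup Y)<f(Z)$. Hence there is $\gamma>0$ such that
$$\operatorname{rank}\{\bar{\mathbf a}_i:i\in Y\}\ge(1-\tau+\gamma)|Y|\qquad\text{for all }Y\subseteq R.\tag{4}$$

**Scaling the remaining rows.** For $\theta\in\mathbb R^R$, define
$$\Phi(\theta)=\ln\det\Big(I_X+\sum_{i\in R}e^{\theta_i}\bar{\mathbf a}_i\bar{\mathbf a}_i^\top\Big)-(1-\tau)\sum_{i\in R}\theta_i.$$
By the Cauchy–Binet formula, the determinant equals $\sum_{Y\subseteq R}\exp(\sum_{i\in Y}\theta_i)\det\operatorname{Gram}(\bar{\mathbf a}_i:i\in Y)$. So for every linearly independent $Y$, its logarithm is at least $\sum_{i\in Y}\theta_i-C_A$, where $C_A$ does not depend on $\theta$.

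Build $Y$ by scanning the indices with $\theta_i>0$ in decreasing order of $\theta_i$, keeping those that increase the rank. By (4),
$$\sum_{i\in Y}\theta_i=\int_0^\infty\operatorname{rank}\{\bar{\mathbf a}_i:\theta_i>u\}\,du\ge(1-\tau+\gamma)\sum_i\theta_i^+.$$
Thus $\Phi(\theta)\ge\gamma\sum_i\theta_i^++(1-\tau)\sum_i\theta_i^--C_A$, where $\theta_i^\pm$ are the positive and negative parts. So $\Phi$ attains its minimum at some $\theta$.

Put $\mathbf g_i=e^{\theta_i/2}\bar{\mathbf a}_i$ for $i\in R$, and let $(\mathbf g_j)_{j\in H}$ be an orthonormal basis of $X$. Let $\Sigma$ be the inverse of $\sum_{j\in R\cup H}\mathbf g_j\mathbf g_j^\top$ on $X$, and zero on $X^\perp$. Define
$$\mathbf v_j=\Sigma\mathbf g_j,\qquad P_{ij}=\langle\mathbf g_i,\Sigma\mathbf g_j\rangle.$$

**Checking the properties.** The matrix $P$ is symmetric and idempotent, and $\sum_j\mathbf v_j\mathbf v_j^\top=\Sigma\preceq I$. The vector $\mathbf x=\sum_j\xi_j\mathbf v_j$ lies in $X$ and satisfies $\langle\mathbf g_i,\mathbf x\rangle=(P\xi)_i$. This proves (a).

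For $i\in R$, the equation $\partial\Phi/\partial\theta_i=0$ says that $P_{ii}=1-\tau$. Consequently
$$\|\mathbf v_i\|^2=\sum_{j\in H}P_{ij}^2\le P_{ii}-P_{ii}^2\le\tau,$$
which proves (b).

Finally, $\dim X=\operatorname{tr}P=(1-\tau)|R|+\operatorname{tr}\Sigma$. Rearranging gives
$$\operatorname{tr}\Sigma=D-(1-\tau)M+f(Z)=n+f(Z)\ge n,$$
which proves (c). ∎

## Appendix B: Proof of Lemma 4.1

We use [15, Theorem 4.6.1]. There is an absolute constant $C_0$ such that a $k'\times m'$ random sign matrix $G'$ satisfies
$$\sqrt{k'}-C_0(\sqrt{m'}+v)\le\|G'\mathbf y\|\le\sqrt{k'}+C_0(\sqrt{m'}+v)$$
for all unit vectors $\mathbf y$, with probability at least $1-2e^{-v^2}$.

Write $G=G_n$ and $k=n/h$. Taking $v=\sqrt{2n}$ gives $\|G\|\le C_1\sqrt n$ for an absolute constant $C_1$. Since $n\ge h\ge L+1$, this fails with probability at most $2e^{-2}D^{-2}$. It implies the first inequality of the lemma. If $m=0$, the second is trivial, so assume $m\ge1$.

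The matrix $G$ has at most $D^{2m}$ submatrices of size $(k-m)\times m$. Apply the cited bound to each with $v^2=4m\ln(eD)\le4ck$. If $c$ is small enough, all of them have least singular value at least $\sqrt k/2$, except with probability
$$2D^{2m}(eD)^{-4m}\le2e^{-4}D^{-2}.$$
The two failure probabilities sum to less than $D^{-2}$.

Now let $\mathbf u$ be arbitrary and put $\rho^2=\operatorname{tail}(\mathbf z)$. Choose $S\subseteq[n]$ and $S'\subseteq[k]$, each of size $m$, that together cover the deleted entries of $\mathbf z$. Let $\mathbf u_S$ agree with $\mathbf u$ on $S$ and vanish elsewhere. Let $G'$ consist of the rows of $G$ outside $S'$. Then $\|\mathbf u-\mathbf u_S\|\le\rho$ and $\|G'\mathbf u\|\le\rho\sqrt n$, so
$$\frac{\sqrt k}2\|\mathbf u_S\|\le\|G'\mathbf u_S\|\le\|G'\mathbf u\|+\|G\|\,\|\mathbf u-\mathbf u_S\|\le(1+C_1)\rho\sqrt n.$$
Therefore $\|\mathbf u\|^2\le\big(1+4(1+C_1)^2h\big)\rho^2\le Ch\rho^2$ for an absolute constant $C$. ∎
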